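\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Flows and cuts in networks of hybrid quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hybrid quantum memory is a direct sum of matrix algebras. We place one on each edge of an acyclic network with one source and one sink, and we ask which memories the network can carry in the bulk limit. There is no noise, and no free entanglement or classical communication. For series-parallel networks the answer is given by sums and intersections of Kuperberg's capacity regions. For networks whose noncommutative edges form a forest, we prove min-cut formulas for the classical capacity and for the quantum capacity. Yet it is undecidable whether given rates of bits and qubits can be carried together, even when only four edges are noncommutative and they form a path. When six noncommutative edges form a cycle, it is undecidable whether either capacity alone reaches a given integer. In these problems the sizes of the edges are part of the input. The reduction is from the recognition of almost entropic functions, which Yashfe proved undecidable.
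\end{abstract}

\section{Introduction}

A device that holds both classical and quantum information is described by an algebra
$$\cA\cong\bigoplus_k \cM_{\lambda_k},$$
which is called a \emph{hybrid memory} of \emph{shape} $\lambda(\cA)=(\lambda_k)$. Kuperberg \cite{K} showed that its value in bulk is measured by the convex region
$$C(\cA)=\bigl\{(c,q)\in[0,\infty)^2:\ c/p+q\le\log\|\lambda(\cA)\|_p\ \text{ for all } p\in[1,\infty]\bigr\},$$
where $c$ counts bits and $q$ counts qubits. Namely, $\cA^{\otimes N}$ embeds in $\cB^{\otimes(N+o(N))}$ exactly when $C(\cA)\subseteq C(\cB)$.

A memory can also serve as a wire. In this article we ask whether such wires obey a max-flow min-cut theorem. A \emph{network} $\cN$ is a finite acyclic directed multigraph with distinct vertices $s$ and $t$ and a memory $\cB_e$ on each edge $e$. Each vertex may apply any quantum operation, but the vertices share nothing except the edges. We say that $\cA$ \emph{bulk-transmits} through $\cN$ if $N+o(N)$ copies of each edge suffice to move $\cA^{\otimes N}$ from $s$ to $t$ with vanishing error. Achievable rate pairs $(c,q)$ are defined in the same way (Section~\ref{s:net}). The \emph{classical capacity} is the largest achievable $c$ with $q=0$, and the \emph{quantum capacity} is the largest achievable $q$ with $c=0$.

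Minimum cuts give the capacity for bits in a network of bits \cite{FF}, and for qubits in a network of qubits (see \cite{LOW}). They also govern networks of qubits with free classical communication \cite{P}. (The quantum max-flow of \cite{CFSSM} is a different quantity, the rank of a tensor network.) Transmission of general algebras has been studied for a single channel, by Delsol, Fawzi, Gao, and Rahaman \cite{DFGR} and by Salzmann and Singh \cite{SS}. We know of no earlier treatment for networks.

The obvious guess is that $\cA$ gets through if it fits in every cut. This fails with three edges. Join $s$ to $t$ by the hybrid trit $\cM_2\oplus\C$, and also by a qubit $\cM_2$ followed by two bits $\C^4$. The two cuts have shapes $(4,2)$ and $(2,2,2,2,1,1,1,1)$, and the memory of shape $(2,2,2)$ embeds in both. But by the next theorem, the network is only worth the shape $(2,2,1,1)$, whose $2$-norm is too small.

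A network is \emph{series-parallel} if it is built from single edges $s\to t$ by series and parallel composition. Define its region $C(\cN)$ to be $C(\cB_e)$ for one edge, the intersection of the two regions for a series composition, and their Minkowski sum for a parallel composition.

\begin{theorem}\label{th:sp}
A memory $\cA$ bulk-transmits through a series-parallel network $\cN$ if and only if $C(\cA)\subseteq C(\cN)$. In that case it does so with perfect fidelity.
\end{theorem}

Our first main result allows any graph and only restricts where the qubits are. Call an edge \emph{coherent} if its memory is noncommutative. When we say that the coherent edges form a forest, a path, or a cycle, we ignore their directions, and two parallel edges count as a cycle. For a set $U$ of vertices, let
$$\kappa(U)=\sum_{e\text{ leaves }U}\log\|\lambda(\cB_e)\|_1.$$
If $P$ is an undirected path from $s$ to $t$, a \emph{junction} of $P$ is a vertex of $P$, other than $t$, that no edge of $P$ leaves.

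\begin{theorem}\label{th:forest}
Suppose that the coherent edges of $\cN$ form a forest.
\begin{enumerate}
\item[(a)] The classical capacity is the minimum of $\kappa(U)$ over all $U$ with $s\in U$ and $t\notin U$.
\item[(b)] If the forest does not connect $s$ to $t$, then the quantum capacity is $0$. If it connects them by the path $P$, then the quantum capacity is
$$\min\Bigl(\ \min_{e\in P}\log\|\lambda(\cB_e)\|_\infty,\ \ \min_U\tfrac12\kappa(U)\Bigr),$$
where $U$ ranges over the sets that contain one junction and no other vertex of $P$.
\end{enumerate}
Both capacities are achieved with perfect fidelity.
\end{theorem}

Part (a) says that no form of dense coding is possible without a coherent cycle. Part (b) gives the exact classical cost of entanglement swapping along $P$.

Thus for forests both intercepts of the achievable region are found by ordinary maximum flows. One might expect the curve between them to be no harder. Our second main result is that no algorithm decides which points lie under it, and that one coherent cycle has the same effect on the intercepts.

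\begin{theorem}\label{th:undec}
Consider networks in which each edge carries either some number of bits or some number of qubits. Each of the following problems is undecidable.
\begin{enumerate}
\item[(a)] Given integers $c,q$ and a network whose coherent edges form a path of length four, does $\cM_{2^q}\otimes\C^{2^c}$ bulk-transmit?
\item[(b)] Given an integer $r$ and a network whose coherent edges form a cycle of length six, is the quantum capacity at least $r$?
\item[(c)] Given the same data, is the classical capacity at least $r$?
\end{enumerate}
They remain undecidable if perfect fidelity is required.
\end{theorem}

The proof is a reduction, Theorem~\ref{th:red}, from the problem of recognizing limits of Shannon entropy functions. That problem is undecidable by a theorem of Yashfe \cite{Y}. Exact classical network coding with many sources and sinks is also undecidable \cite{Li,KY}, but with one source and one sink it is just maximum flow. The closest precedent for hardness with one source and one sink is due to Huang, Ho, Langberg, and Kliewer \cite{HHLK}, whose classical networks have an adversary. Our networks have none. Instead teleportation creates a second message inside the network, the measurement outcome, and forces it to go to a different vertex.

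\section{Networks}\label{s:net}

Logarithms are in base 2. We realize a memory $\cB$ as block-diagonal matrices of size $\|\lambda(\cB)\|_1$. States are density matrices, and channels are completely positive and trace-preserving.

A \emph{protocol of length $n$} for $\cA$ assigns a channel to each vertex. Its input is the tensor product of $\cB_e^{\otimes n}$ over the incoming edges, and its output is the same product over the outgoing edges. The vertex $s$ has $\cA$ as an extra input and $t$ has $\cA$ as an extra output. A vertex with no input prepares a state, and $s$ may have incoming edges. The \emph{error} is the diamond distance from the composite channel to the identity of $\cA$. \emph{Perfect fidelity} means that the error is $0$.

A pair $(c,q)$ is \emph{achievable} if there are protocols of length $N+o(N)$ for $\lfloor cN\rfloor$ bits together with $\lfloor qN\rfloor$ qubits, with error tending to $0$. By a diagonal argument, length $(1+\epsilon)N$ for every $\epsilon>0$ is enough. In particular both capacities are attained.

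Let $\rho$ be a state on $\cB$. Its \emph{classical entropy} $H_\cB(\rho)$ is the Shannon entropy of the block label. Its \emph{quantum entropy} $S_\cB(\rho)$ is the expected von Neumann entropy of the state given the label. For $0\le q\le m$, define the trapezoid
$$T(q,m)=\{(x,y)\in[0,\infty)^2:\ y\le q,\ x+y\le m\}.$$
We use Kuperberg's description \cite[Thm.~1.2]{K} of the capacity region in the form
\begin{equation}\label{e:region}
C(\cB)=\bigcup_\rho T\bigl(S_\cB(\rho),\,H_\cB(\rho)+S_\cB(\rho)\bigr).
\end{equation}
Also $C(\cB^{\otimes n})=nC(\cB)$, because $p$-norms are multiplicative.

Without a subscript, $S(F)$ is the whole von Neumann entropy of a system $F$. We write $H(F)$ if $F$ is classical. We freely use data processing, strong subadditivity, and Fannes' continuity inequality \cite{NC}. If $V$ is classical, then $S(V|R)\ge0$ for every $R$. The Araki--Lieb inequality, applied to each value of $V$, gives
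\begin{equation}\label{e:al}
S(F|V)\ge-S(F|RV),\qquad\text{hence}\qquad I(R;F|V)\ge-2S(F|RV).
\end{equation}
We may keep a copy of the value on any classical edge without changing a protocol. The symbols $\approx$, $\lesssim$, and $\gtrsim$ denote relations that hold up to $o(N)$.

\section{Cuts}

\subsection{Series and parallel}

\begin{lemma}\label{l:rect}
If $(c,q)\in NC(\cB)$, then $\lceil c\rceil$ bits together with $\lceil q\rceil$ qubits embed in $\cB^{\otimes(N+O(\log N))}$. The implied constant depends only on $\cB$.
\end{lemma}

\begin{proof}
Choose $\rho$ as in \eqref{e:region} for the point $(c,q)/N$, and let $r_k$ be its block probabilities. Consider the blocks of $\cB^{\otimes(N+O(1))}$ whose label has $\lceil Nr_k\rceil$ occurrences of each $k$. There are at least $2^{NH_\cB(\rho)-O(\log N)}$ of them, and they have a common size $d\ge2^{NS_\cB(\rho)}\ge2^q$. Each one holds at least $d/2^{q+1}$ blocks of size $2^{\lfloor q\rfloor}$. This provides $\lfloor q\rfloor$ qubits and $c-O(\log N)$ bits. Another $O(\log N)$ copies of $\cB$ hold the rest, since $\cB\ne\C$ if $c>0$, and $\cB$ is noncommutative if $q>0$.
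\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sp}]
Suppose that $C(\cA)\subseteq C(\cN)$. Group the blocks by size:
$$\cA^{\otimes N}=\bigoplus_d\cM_d\otimes\C^{m_d}.$$
Only polynomially many sizes $d$ occur. Comparing $p$-norms shows that $(\log m_d,\log d)\in NC(\cA)$. The source measures $d$, which is central and so causes no disturbance.

For any $(c,q)\in NC(\cN)$, one can route $\lceil c\rceil$ bits and $\lceil q\rceil$ qubits along directed paths so that each edge $e$ carries at most $\lceil c_e\rceil$ bits and $\lceil q_e\rceil$ qubits, where $(c_e,q_e)\in NC(\cB_e)$. This follows by induction: pass the load on in a series composition and divide it in a parallel composition. Fix such a routing for each $d$. Each edge with $\cB_e\neq\C$ also carries a header of $O(\log N)$ bits, which states $d$ if the edge is in use. Then every vertex that must forward something knows $d$. Lemma~\ref{l:rect} yields a perfect protocol of length $N+O(\log N)$.

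Conversely, take protocols for $\cA^{\otimes N}$ of length $n=N+o(N)$ with vanishing error, and let $\rho$ be a state on $\cA$. Feed in $\rho^{\otimes N}$, and let a reference system $R$ hold a copy of the block label and a purification of the state within the block. Let $M$ be the result of measuring $R$ in the Schmidt bases. Then
$$-S(R|\text{input})=NS_\cA(\rho),\qquad I(M;\text{input})=N\bigl(H_\cA(\rho)+S_\cA(\rho)\bigr),$$
and the same holds for the output up to $o(N)$. Let $H_e$ and $S_e$ be the classical and quantum entropies of the state on $e$.

Call $U$ a \emph{one-way cut} if it contains $s$ but not $t$, and no edge enters it. Let $G$ be the joint content of the edges leaving $U$, and let $L$ be its block label. The output is obtained from $G$ by a channel. Therefore
\begin{align*}
NS_\cA(\rho)&\lesssim-S(R|G)=S(G|L)-S(RG|L)\le\sum_{e\text{ leaves }U}S_e,\\
N\bigl(H_\cA(\rho)+S_\cA(\rho)\bigr)&\lesssim I(M;G)\le S(G)\le\sum_{e\text{ leaves }U}(H_e+S_e).
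\end{align*}
Let $q$ and $m$ be the minima of the two right sides over one-way cuts.

We claim that $T(q,m)\subseteq nC(\cN)$. For one edge this is \eqref{e:region}. In a series composition, a one-way cut of either part yields one of the whole, and
$$T\bigl(\min(q_1,q_2),\min(m_1,m_2)\bigr)=T(q_1,m_1)\cap T(q_2,m_2).$$
In a parallel composition, the union of one-way cuts of the two parts is a one-way cut, and
$$T(q_1+q_2,m_1+m_2)=T(q_1,m_1)+T(q_2,m_2).$$
The claim follows by induction. Since $C(\cN)$ is closed, it contains the trapezoid of $\rho$. By \eqref{e:region} it contains $C(\cA)$.
\end{proof}

\subsection{Forests}

A classical wire with $D$ states can be replaced by a guess, at the cost of a factor of $D$ in probability. For a quantum wire the factor is $D^2$ in general, because of dense coding. We will show that in a forest it is still $D$. The tool is the reduction map of Horodecki and Horodecki \cite{HH}.

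Fix a protocol of length $n$ and a set $U$ with $t\notin U$. In the \emph{severed protocol}, every edge that leaves $U$ discards its content and delivers the maximally mixed state. Let the input be correlated with a reference $R$, and let $O$ be the output. Let $V$ record the values delivered by all classical edges whose heads lie outside $U$. Let $\rho$ and $\sigma$ be the final states of $ROV$ in the original and the severed protocol.

\begin{lemma}\label{l:sever}
Suppose that the coherent edges form a forest. Suppose also that either the transmitted memory is commutative, or $s$ and $t$ are joined by a coherent path with no edge leaving $U$. Then
$$\rho\le2^{n\kappa(U)}\sigma.$$
\end{lemma}

\begin{proof}
On each memory let $\Theta$ be the transpose, and let $\Delta(x)=\Tr(x)I-x$. These two maps commute. Their composition is completely positive, because
$$\Tr(x)I-x^T=\sum_{i<j}K_{ij}xK_{ij}^*,\qquad K_{ij}=|i\rangle\langle j|-|j\rangle\langle i|.$$
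A severed edge $e$ applies $(\mathrm{id}+\Delta)/\|\lambda(\cB_e)\|_1^n$. Hence
$$2^{n\kappa(U)}\sigma=\sum_J\rho_J,$$
where $J$ ranges over sets of edges leaving $U$, and $\rho_J$ is obtained by inserting $\Delta$ on the edges in $J$. Since $\rho_\emptyset=\rho$, it suffices to show that every $\rho_J$ is positive.

Color the vertices black and white so that a coherent edge has ends of different colors exactly when it lies in $J$. This is possible in a forest. Under the second hypothesis, we can make both $s$ and $t$ white. Replace the channel $\Phi$ at each black vertex by $\Theta\Phi\Theta$, which is again completely positive. To compensate, insert $\Theta$ at every black end of an edge. If $s$ or $t$ is black, then the input and output are commutative and need no compensation.

Now a coherent edge outside $J$ applies $\mathrm{id}$ or $\Theta^2=\mathrm{id}$. A coherent edge in $J$ applies $\Delta\Theta$. On a classical edge $\Theta=\mathrm{id}$, so that edge also applies $\mathrm{id}$ or $\Delta\Theta$. Thus $\rho_J$ is produced from a state by completely positive maps.
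\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forest}(a)]
The diagonal of $\cB_e^{\otimes n}$ holds $\lfloor n\log\|\lambda(\cB_e)\|_1\rfloor$ bits, so the classical max-flow min-cut theorem shows that the stated rate is achievable. Conversely, let $s\in U$ and $t\notin U$. Send $\lfloor cN\rfloor$ uniformly random bits, with a copy in $R$. In the severed protocol $O$ is independent of $R$. By Lemma~\ref{l:sever}, the original protocol succeeds with probability at most $2^{n\kappa(U)-\lfloor cN\rfloor}$. So $c\le\kappa(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forest}(b)]
We begin with the upper bounds. Let the input be $\lfloor qN\rfloor$ qubits, maximally entangled with $R$.

Delete an edge $e\in P$ from the forest. Give the component of $s$ to one party and all other vertices to another. Apart from $e$ the parties only communicate classically, so the final state of $RO$ has Schmidt number at most $\|\lambda(\cB_e)\|_\infty^n$. Its overlap with the maximally entangled state is then at most $\|\lambda(\cB_e)\|_\infty^n2^{-\lfloor qN\rfloor}$ \cite{TH}. Thus $q\le\log\|\lambda(\cB_e)\|_\infty$. If there is no path $P$, the same argument with Schmidt number $1$ gives $q=0$.

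Next let $U$ meet $P$ only in a junction. Then $t\notin U$ and no edge of $P$ leaves $U$, so Lemma~\ref{l:sever} applies. In the severed protocol we may delete $U$ and discard everything sent into it. This either deletes $s$ or separates it from $t$ in the forest. Once the value of $V$ is fixed, the rest of the protocol is a tensor product of completely positive maps, one for each remaining tree (counting isolated vertices). So in $\sigma$, the systems $R$ and $O$ are in a product state for each value of $V$. Mutual information is the least relative entropy to a product state, and the logarithm is operator monotone. Therefore
$$I(R;O|V)_\rho\le D(\rho\|\sigma)\le n\kappa(U).$$
On the other hand, as in the theory of squashed entanglement \cite{CW}, inequality \eqref{e:al} gives
$$I(R;O|V)_\rho\ge-2S(O|RV)\ge-2S(O|R)\approx2qN.$$
Thus $q\le\kappa(U)/2$.

For the lower bound we swap entanglement along $P$ and add up the Pauli corrections with a generic linear network code, in the manner of \cite{KM,RD}. Fix $n_0$ and put $u_e=\lfloor n_0\log\|\lambda(\cB_e)\|_1\rfloor$. Let $r$ be the largest integer such that $r\le n_0\log\|\lambda(\cB_e)\|_\infty$ for all $e\in P$, and such that $2r\le\sum_{e\text{ leaves }U}u_e$ for all $U$ in the statement. As $n_0\to\infty$, the ratio $r/n_0$ tends to the claimed capacity. We will send $r\ell$ qubits perfectly with length $n_0\ell$, for all large $\ell$.

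Let $\F$ be the field with $2^\ell$ elements. Each edge $e\notin P$ carries $u_e$ symbols of $\F$, and each edge of $P$ carries $r\ell$ qubits. Identify the Pauli operators on $r\ell$ qubits, modulo phases, with the additive group $\F^{2r}$. Count the input and the output as edges of $P$, so that each vertex of $P$ meets two such edges. If both point out, the vertex prepares Bell pairs. If one points in, the vertex forwards the qubits. If both point in, the vertex is a junction $v$, and it makes a Bell measurement with outcome $x_v\in\F^{2r}$. The net effect on the input is the Pauli operator $\sum_vx_v$. A Pauli operator applied anywhere along $P$ is added to this sum.

The classical symbols are processed as follows. A vertex off $P$ sends a linear function of the symbols that it receives. A vertex $v$ on $P$ computes a linear function $y_v\in\F^{2r}$ of the symbols that it receives. If $v$ is not a junction, it applies the Pauli operator $y_v$ to one outgoing edge of $P$, and all of its outgoing symbols are $0$. If $v$ is a junction, it sends $L_v(x_v+y_v)$, where $L_v$ is a linear map that we choose last.

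For a junction $v$, let $T_v$ be the linear map that takes the symbols leaving $v$ to their contribution to $\sum_{u\in P}y_u$, along routes with no interior vertex on $P$. By the choice of $r$ and Menger's theorem, there are $2r$ such routes from $v$ that use distinct symbols. So $T_v$ is onto for some choice of the coefficients in $\{0,1\}$. Hence some $2r\times2r$ minor of $T_v$ is a non-zero polynomial over $\F_2$ in the coefficients. The product of these minors over all junctions does not depend on $\ell$, so it has a non-zero value over $\F$ when $\ell$ is large. Fix such coefficients and let $L_v$ be a right inverse of $T_v$. Then
$$\sum_{u\in P}y_u=\sum_{v\text{ junction}}(x_v+y_v).$$
In other words, the Pauli operators that are actually applied add up to $\sum_vx_v$. They cancel it for every list of outcomes.
\end{proof}

\section{Undecidability}

\subsection{Entropy functions}

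Let $[k]=\{1,\ldots,k\}$. A function $h$ on the subsets of $[k]$ is \emph{entropic} if $h(I)=H(U_I)$ for some finite random variables $U_1,\ldots,U_k$, where $U_I=(U_i)_{i\in I}$. It is \emph{almost entropic} if it is a limit of entropic functions. The almost entropic functions form a closed convex cone \cite{ZY}.

\begin{theorem}[Yashfe \cite{Y}]\label{th:y}
No algorithm decides, given $k$ and an integer-valued function $h$ on the subsets of $[k]$, whether $h$ is almost entropic.
\end{theorem}

Write $h_i=h(\{i\})$. Call $h$ \emph{admissible} if it is a polymatroid rank function with even integer values, every $h_i$ is positive, and $\sum_ih_i>h([k])$. Theorem~\ref{th:y} still holds for admissible $h$. Indeed, we can reject $h$ if it is not a polymatroid, delete each $i$ with $h_i=0$, and double $h$. If then $\sum_ih_i=h([k])$, the function is additive and therefore entropic.

From an admissible $h$ we build a network $\cN_1$. Let $2q=\sum_ih_i$. The coherent edges are
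$$s\longrightarrow a\longleftarrow w\longrightarrow b\longrightarrow t,$$
and each carries $q$ qubits. The remaining edges are classical, and the \emph{width} of such an edge is its number of bits.
\begin{enumerate}
\item For each $i$ there are edges $a\to x_i\to d$ of width $h_i$. The value on $a\to x_i$ is called $X_i$.
\item There is an edge $d\to m$ of width $2q-h([k])>0$, whose value is called $M$.
\item For each non-empty $I\subseteq[k]$ there are two \emph{testers} $u_I$ and $l_I$. Each has an edge from $m$ of width $2q-h([k])$. Each also receives a \emph{hint} on an edge from $d$, of width $h(I)$ for $u_I$ and $h([k])-h(I)$ for $l_I$. For each $i\in I$ there is an edge $x_i\to l_I$ of width $h_i$.
\item A \emph{demand} is a pair $(u_I,i)$ with $i\in I$, or a pair $(l_I,i)$ with $i\in[k]$. Number the demands by $j=1,\ldots,J$, and let $i(j)$ be the index in demand $j$. For each $j$ there is a path
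$$s\xrightarrow{\ W_j\ }p_j\xrightarrow{\ Z_j\ }z_j\longrightarrow y_j\xrightarrow{\ W'_j\ }t,$$
with values named as shown, and an edge from the tester of demand $j$ to $y_j$. These five edges have width $h_{i(j)}$.
\item For each $i$, let $j_1<\cdots<j_r$ be the demands with index $i$. There are edges
$$x_i\to p_{j_1},\quad z_{j_1}\to p_{j_2},\quad\ldots,\quad z_{j_{r-1}}\to p_{j_r},\quad z_{j_r}\to b$$
of width $h_i$. The value on the last one is called $X'_i$.
\end{enumerate}
Let $c=\sum_jh_{i(j)}$, an even number. The vertices other than $s,a,w,b,t$ form a classical network $\cG$ with inputs $(X,W)$ and outputs $(X',W')$. Both $X$ and $X'$ have width $2q$, and both $W$ and $W'$ have width $c$.

Items 1--3 adapt the networks that Chan and Grant \cite{CG} attach to entropy functions, with a broadcast $M$ as in the reduction to index coding in \cite{EEL}. Items 4 and 5 use pads to merge many demands into two messages, an idea from the two-unicast problem \cite{KATW}. The coherent path is what forces those two messages apart, although there is only one source and one sink.

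We need two variations, in each of which the coherent edges form a cycle of length six. To make $\cN_2$ from $\cN_1$, add a vertex $w'$ and edges $w'\to s$ and $w'\to t$ with $c/2$ qubits each. To make $\cN_3$ from $\cN_1$, delete $s\to a$, and add a vertex $w'$ and edges $w'\to s$, $w'\to a$, and $s\to t$ with $q$ qubits each.

\begin{theorem}\label{th:red}
If $h$ is admissible, then the following are equivalent:
\begin{enumerate}
\item[(0)] $h$ is almost entropic.
\item[(1)] $(c,q)$ is achievable in $\cN_1$.
\item[(2)] $(0,q+c/2)$ is achievable in $\cN_2$.
\item[(3)] $(c+2q,0)$ is achievable in $\cN_3$.
\end{enumerate}
When they hold, all three rates are achieved with perfect fidelity.
\end{theorem}

Theorems~\ref{th:y} and \ref{th:red} together imply Theorem~\ref{th:undec}.

\subsection{Coding}

\begin{proof}[Proof that (0) implies (1), (2), and (3)]
Let $G_i=\F_2^{h_iN}$ and $G=\prod_iG_i$. We first arrange that for every $X\in G$, each tester learns the $X_i$ named in its demands.

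Fix a small $\delta>0$. Choose $U_1,\ldots,U_k$ with a rational joint distribution such that
$$|H(U_I)-(1-\delta)h(I)|<\delta$$
for all $I$. In particular $H(U_i)<h_i$. We may assume that $N$ is a multiple of the denominators. Let $\Omega$ be the set of sequences of length $N$ with exactly this empirical distribution, and let $\Omega_I$ be its projection to the coordinates in $I$. Then
$$NH(U_I)-O(\log N)\le\log|\Omega_I|\le NH(U_I).$$
The fibers of $\Omega\to\Omega_I$ all have the same size, by permutation symmetry. Identify each $\Omega_{\{i\}}$ with a subset of $G_i$, so that $\Omega\subseteq G$. A random choice shows that $O(N|G|/|\Omega|)$ translates of $\Omega$ cover $G$. Fix such a cover.

The vertices $x_i$ and $m$ copy what they receive. The vertex $d$ finds a translate $g+\Omega$ that contains $X$ and names it in $M$. For large $N$ this takes $(2q-h([k])+O(\delta))N$ bits. The hint for $u_I$ names $(X-g)_I\in\Omega_I$, which takes $(h(I)+O(\delta))N$ bits. The hint for $l_I$ names $X-g$ within its fiber over $\Omega_I$, which takes $(h([k])-h(I)+O(\delta))N$ bits. Any bits of a hint that do not fit on its edge are appended to $M$. Since $M$ has positive width, length $(1+O(\delta))N$ suffices. The constants in $O(\delta)$ depend only on $h$.

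Now let $W_j\in G_{i(j)}$. The vertex $p_j$ adds its two inputs, $z_j$ copies, and $y_j$ subtracts the value $X_{i(j)}$ that its tester supplies. Then $W'_j$ is the sum of the $W_{j'}$ with $j'\le j$ and $i(j')=i(j)$. So $W'$ determines $W$, and $X'-X$ is a function of $W$.

In $\cN_1$, the source sends its $cN$ bits as $W$ and its $qN$ qubits to $a$. The vertex $a$ teleports the qubits to $b$ using Bell pairs from $w$, and it sends the $2qN$ bits of the outcome as $X$. The vertex $b$ applies the Pauli operator $X'$ and forwards the qubits. The sink recovers $W$ and undoes the Pauli operator $X'-X$. There is no error, and $\delta$ is arbitrary. This proves (1).

In $\cN_2$, the message $W$ and Bell pairs from $w'$ are used to teleport another $cN/2$ qubits. In $\cN_3$, the vertex $w'$ gives $qN$ Bell pairs to $s$ and $a$. The protocol above moves the halves at $a$ to $t$, along with $W$. Then the edge $s\to t$ carries another $2qN$ bits by dense coding.
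\end{proof}

\subsection{Rigidity}

Fix a sequence of protocols of length $N+o(N)$ in one of the three networks. Let $B$ be the system on $w\to b$ and let $F$ be the system on $b\to t$. A \emph{spectator} is a system $R$ made of a reference for the input and, in $\cN_2$ or $\cN_3$, the content of the other coherent edge into $t$. Note that $B$ is independent of $(R,W)$.

\begin{lemma}\label{l:tele}
If $I(R;FW')\gtrsim(c+2q)N$ for a spectator $R$, then
\begin{equation}\label{e:two}
H(XW)\approx(c+2q)N,\qquad H(W|W')\approx0,\qquad H(X|X'W)\approx0.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=(X,W)$ and $Y'=(X',W')$. Since $\cG$ is a classical channel from $Y$ to $Y'$, the systems $RB$ and $Y'$ are independent given $Y$. Since $F$ is made from $B$ and $X'$, and $I(R;B)=0$,
\begin{align*}
I(R;FW')&\le I(R;BY')=I(R;Y'|B)\le I(RB;Y')\\
&\le\min\bigl(I(RB;Y),I(Y;Y')\bigr)\le H(Y)\lesssim(c+2q)N.
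\end{align*}
So every step is tight up to $o(N)$. This gives the first claim, and also $H(Y|Y')\approx0$ and $S(Y|RB)\approx0$. It follows that
$$H(W)\approx cN,\qquad S(W|R)=S(W|RB)\approx0.$$

Next, $I(R;FW')=I(R;W')+I(R;F|W')$. By the sizes of $W'$ and $F$, the two terms are $\lesssim cN$ and $\lesssim2qN$. So both bounds are tight, and
$$H(W')\approx cN,\qquad S(W'|R)\approx0,\qquad S(F|RW')\lesssim-qN.$$
Let $V=(Y,Y')$. By data processing and \eqref{e:al},
$$I(R;B|V)\ge I(R;F|V)\ge-2S(F|RV)\ge-2S(F|RW')\gtrsim2qN.$$
On the other hand,
$$I(R;V)+I(R;B|V)=I(R;BV)=I(R;BY)=I(R;Y|B)\le H(Y).$$
Therefore $I(R;V)\lesssim cN$, and so
$$H(WW')\le I(R;V)+S(W|R)+S(W'|R)\lesssim cN.$$
Each of $W$ and $W'$ already has entropy $\approx cN$, so $H(W|W')\approx0\approx H(W'|W)$. Finally
$$H(X|X'W)\le H(W'|W)+H(Y|Y')\approx0.$$
\end{proof}

\begin{lemma}\label{l:pads}
If \eqref{e:two} holds, then $h$ is almost entropic.
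\end{lemma}

\begin{proof}
Each vertex of $\cG$ computes a function of its inputs and a private random seed, and the seeds are independent of $(X,W)$. Conditioning on the seeds does not increase $H(W|W')+H(X|X'W)$. So we can fix their values and assume that $\cG$ is deterministic.

Say that one variable \emph{determines} another if the conditional entropy is $o(N)$. The entropy of $(X,W)$ is within $o(N)$ of the maximum that the widths allow. So the same is true of each subfamily of the $X_i$ and $W_j$, and disjoint subfamilies have mutual information $o(N)$. Since $W'$ determines $W$ and has the same width, each subfamily of $W'$ also has nearly maximal entropy, and $W$ determines $W'$.

For each $j$, the variable $W'_{\le j}$ is a function of $(X,W_{\le j})$. Therefore
$$H(W'_{\le j}|W_{\le j})\le H(W'|W)+I(X;W_{>j}|W_{\le j})\approx0.$$
Since $H(W'_{\le j})\approx H(W_{\le j})$, these two variables determine each other.

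Fix a demand $j$ and let $i=i(j)$. By item 5, $X'$ is a function of $(Z_j,W,X_{\ne i})$, so this triple determines $X_i$. Also $Z_j$ is a function of $(X_i,W_{\le j})$. Hence
$$H(X_i|Z_jW_{\le j})\le H(X_i|Z_jWX_{\ne i})+I(X_iW_{\le j};X_{\ne i}W_{>j})\approx0.$$
Let $K$ be everything that the tester of demand $j$ receives, which is a function of $X$. The triple $(K,Z_j,W_{<j})$ determines $W'_j$ and $W'_{<j}$. It therefore determines $W_{\le j}$, and then $X_i$. Since $Z_j$ has the same width as $W_j$,
\begin{align*}
H(KX_i)+H(W_{\le j})&\approx H(KX_iW_{\le j})\\
&\lesssim H(K)+H(Z_j)+H(W_{<j})\lesssim H(K)+H(W_{\le j}).
\end{align*}
Thus $K$ determines $X_i$.

Applying this to all demands of $u_I$, we see that $M$ and one hint determine $X_I$. Applying it to $l_I$, we see that $M$, $X_I$, and the other hint determine $X$. So
$$H(X_I|M)\lesssim h(I)N,\qquad H(X|X_IM)\lesssim\bigl(h([k])-h(I)\bigr)N.$$
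But the two left sides add up to
$$H(X|M)\ge H(X)-H(M)\gtrsim h([k])N.$$
Hence $H(X_I|M)/N\to h(I)$ for every $I$. The function $I\mapsto H(X_I|M)$ is an average of entropic functions, so $h$ lies in the almost entropic cone.
\end{proof}

\begin{proof}[Proof that each of (1), (2), and (3) implies (0)]
By the two lemmas, it suffices to find a spectator with $I(R;FW')\gtrsim(c+2q)N$. Let the input bits be uniformly random, and let $R_0$ hold a copy of them and be maximally entangled with the input qubits. In all three cases
$$I(R_0;\text{output})\approx(c+2q)N.$$
In $\cN_1$ the output is made from $FW'$, so we can take $R=R_0$.

In the other two cases, let $D$ be the system on the other coherent edge into $t$, and take $R=R_0D$. The output is made from $DFW'$, so
$$I(R;FW')\ge I(R_0;FW'|D)=I(R_0;DFW')-I(R_0;D)\gtrsim(c+2q)N-I(R_0;D).$$
In $\cN_2$ the system $D$ comes from $w'$, so $I(R_0;D)=0$.

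In $\cN_3$, let $E$ be the system on $w'\to a$. It is independent of $R_0$, and $FW'$ is obtained from $EW$ by a channel. Since $R_0$ and $W$ are classical, \eqref{e:al} gives
\begin{align*}
(c+2q)N&\lesssim I(R_0;DW|E)=S(DW|E)-S(DW|ER_0)\\
&\lesssim(c+q)N-S(D|ER_0)\le(c+q)N+S(D|R_0).
\end{align*}
Thus $S(D|R_0)\gtrsim qN\gtrsim S(D)$, which says that $I(R_0;D)\approx0$.
\end{proof}

\section{Discussion}

For one memory, the classical and quantum capacities do not determine the capacity region \cite{K}. The networks $\cN_1$ show how much more the region can contain. Their two capacities are minimum cuts, while a single point of the region tests a polymatroid against every linear inequality of Shannon entropy.

Theorem~\ref{th:undec} concerns exact thresholds. We have not shown that the capacities cannot be approximated to any desired accuracy, nor that four and six are the least possible numbers of coherent edges.

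In every case where we found an achievable rate, it was achievable with perfect fidelity, just as for a single memory. We do not know whether high fidelity and perfect fidelity allow the same rates in all networks.

Finally, the proof of Lemma~\ref{l:tele} needs $\cG$ to be classical. This leaves open the case of networks built from one kind of noncommutative memory. Two natural problems are to find the classical capacity of a network made only of qubits, and the quantum capacity of a network made only of hybrid trits.

\begin{thebibliography}{99}
\bibitem{CG} T. Chan and A. Grant, \emph{Dualities between entropy functions and network codes}, IEEE Trans. Inform. Theory 54 (2008).
\bibitem{CW} M. Christandl and A. Winter, \emph{``Squashed entanglement'': an additive entanglement measure}, J. Math. Phys. 45 (2004).
\bibitem{CFSSM} S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton, \emph{Quantum max-flow/min-cut}, arXiv:1508.04644.
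\bibitem{DFGR} I. Delsol, O. Fawzi, L. Gao, and M. Rahaman, \emph{Emulation capacity between idempotent channels}, arXiv:2511.16299.
\bibitem{EEL} M. Effros, S. El Rouayheb, and M. Langberg, \emph{An equivalence between network coding and index coding}, IEEE Trans. Inform. Theory 61 (2015).
\bibitem{FF} L. R. Ford and D. R. Fulkerson, \emph{Maximal flow through a network}, Canad. J. Math. 8 (1956).
\bibitem{HH} M. Horodecki and P. Horodecki, \emph{Reduction criterion of separability and limits for a class of distillation protocols}, Phys. Rev. A 59 (1999).
\bibitem{HHLK} W. Huang, T. Ho, M. Langberg, and J. Kliewer, \emph{Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding}, IEEE Trans. Inform. Theory 64 (2018).
\bibitem{KATW} S. Kamath, V. Anantharam, D. Tse, and C.-C. Wang, \emph{The two-unicast problem}, IEEE Trans. Inform. Theory 64 (2018).
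\bibitem{KM} R. Koetter and M. M\'edard, \emph{An algebraic approach to network coding}, IEEE/ACM Trans. Networking 11 (2003).
\bibitem{KY} L. K\"uhne and G. Yashfe, \emph{On entropic and almost multilinear representability of matroids}, arXiv:2206.03465.
\bibitem{K} G. Kuperberg, \emph{The capacity of hybrid quantum memory}, IEEE Trans. Inform. Theory 49 (2003), arXiv:quant-ph/0203105.
\bibitem{LOW} D. Leung, J. Oppenheim, and A. Winter, \emph{Quantum network communication: the butterfly and beyond}, IEEE Trans. Inform. Theory 56 (2010).
\bibitem{Li} C. T. Li, \emph{Undecidability of network coding, conditional information inequalities, and conditional independence implication}, IEEE Trans. Inform. Theory 69 (2023).
\bibitem{NC} M. A. Nielsen and I. L. Chuang, \emph{Quantum Computation and Quantum Information}, Cambridge University Press, 2000.
\bibitem{P} S. Pirandola, \emph{End-to-end capacities of a quantum communication network}, arXiv:1905.12674.
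\bibitem{RD} B. K. Rai and B. K. Dey, \emph{On network coding for sum-networks}, IEEE Trans. Inform. Theory 58 (2012).
\bibitem{SS} R. Salzmann and S. Singh, \emph{Transmitting algebras through quantum channels}, arXiv:2609.40054.
\bibitem{TH} B. M. Terhal and P. Horodecki, \emph{Schmidt number for density matrices}, Phys. Rev. A 61 (2000).
\bibitem{Y} G. Yashfe, \emph{On the recognition problem for limits of entropy polymatroids}, arXiv:2509.06302.
\bibitem{ZY} Z. Zhang and R. W. Yeung, \emph{A non-Shannon-type conditional inequality of information quantities}, IEEE Trans. Inform. Theory 43 (1997).
\end{thebibliography}

\end{document}
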